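# Adaptivity Gaps for Stochastic Packing under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic packing, items with independent random vector sizes are inserted one at a time until their sum leaves a feasible region $K$. Dean, Goemans and Vondrák studied the case where $K$ is a box in $\mathbb R^d$ and bounded the adaptivity gap by powers of $d$. We ask what determines the gap when $K$ is an arbitrary down-closed convex body. Our answer uses two parameters. The *width* $N$ is the size of the largest set packing problem contained in $K$. The *drift* $D$ measures how far outside $K$ the conditional means of a feasible random sequence can add up.

For monotone subadditive valuations, we prove that the worst-case gap of every $K$ lies between $\Omega(D)$ and $O(D^3e^D)$, and that the base $e$ is optimal. For these valuations, a family of constraints therefore has bounded gap exactly when it has bounded drift. For additive values and any separable convex budget $\sum_j g_j(y_j)\le1$, the gap lies between $\Omega(\sqrt N)$ and $O(N)$, and both ends occur. For additive values and the $\ell_p$ ball, we determine the gap up to a universal constant for all $p$ and $d$. It is $\Theta(3^{p/3})$ whenever $d\ge3^p$. The upper bounds for separable budgets and $\ell_p$ balls are achieved by rounding one convex program. Finally, we construct non-separable constraints of width at most 3 whose gap is $\Omega(d^{1/6})$ with unit values.

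## 1 Stochastic packing in a convex body

Adaptivity is worth only a constant factor in Stochastic Knapsack [6], but it can be worth a factor $\Omega(\sqrt d)$ with $d$ capacity constraints [5]. Many resource limits are of neither kind. Examples are a budget on total energy, a convex congestion cost, or a bound on a norm of a sum of positive semidefinite matrices. We show that the benefit of adaptivity depends on the shape of the feasible region and is often independent of its dimension.

**Definition 1.1.** A *constraint* consists of a closed convex cone $\{0\}\ne C\subseteq\mathbb R^d$ and a norm satisfying $\|x\|\le\|x+y\|$ for all $x,y\in C$. Its feasible region is $K=\{x\in C:\|x\|\le1\}$.

The constraint is *separable* if $C=\mathbb R^d_+$ and $K=\{y:g(y)\le1\}$, where $g(y)=\sum_jg_j(y_j)$ and each $g_j:\mathbb R_+\to[0,\infty]$ is convex with $g_j(0)=0$.

Every full-dimensional down-closed compact convex subset of $\mathbb R_+^d$ is a feasible region. The nonnegative part $B_p^d$ of the unit $\ell_p$ ball is separable for $1\le p\le\infty$. The box $B_\infty^d$ gives the General Stochastic Packing problem of [5].

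**Definition 1.2.** An *instance* has finitely many items with independent, finitely supported sizes $S_i\in C$. It also has a monotone subadditive valuation $v$ on sets of items, with $v(\emptyset)=0$.

A policy inserts items one at a time and learns each size on insertion. It ends when it chooses to or when the total size leaves $K$. It receives the value of the set inserted before any overflow. A *non-adaptive* policy follows a fixed list. We write $ADAPT$ and $NONADAPT$ for the best expected values of general and of non-adaptive policies.

The *adaptivity gap* $\Gamma^*(K)$ is the supremum of $ADAPT/NONADAPT$ over all instances. We write $\Gamma(K)\le\Gamma^*(K)$ for the supremum over additive valuations $v(F)=\sum_{i\in F}v_i$.

Randomization helps neither kind of policy, so we use it freely. Logarithms written $\log$ are binary, and all implied constants are universal.

**Definition 1.3.** The *width* $N=N(K)$ is the largest number of vectors $x_1,\dots,x_N\in C$ such that $\sum_jx_j\in K$ but $2x_j\notin K$ for every $j$.

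The *drift* is
$$D=D(K)=\sup\ \mathbf E\Big\|\sum_{t=1}^T\mathbf E[X_t\mid\mathcal F_{t-1}]\Big\|.$$
The supremum is over sequences $X_1,\dots,X_T\in C$, adapted to a filtration $(\mathcal F_t)$ of a finite probability space, such that $\sum_tX_t\in K$ always.

Both parameters are at least 1. They are finite because on $C$ the norm is comparable to a linear functional.

To interpret the width, represent a set $A\subseteq[N]$ by $\sum_{j\in A}x_j$. A collection of sets then fits in $K$ exactly when its members are disjoint. So packing in $K$ contains set packing on $N$ elements.

To interpret the drift, move the expectation inside the norm. The result is at most 1 for every $K$, which is essentially the fact behind the linear program of [5]. The drift measures the failure of that fact along a single run.

### 1.1 Known results

For boxes, Dean, Goemans and Vondrák [5] proved $\sqrt d/2\le\Gamma\le O(d)$. They obtained the tight orders $\sqrt d$ for set packing and $d^{1/(B+1)}$ for $b$-matching with capacity $B$. They also remarked that these orders coincide with the inapproximability of the deterministic problems. Bansal et al. [1] replaced $d$ by the column sparsity for 0/1 sizes. See [2] for recent work in one dimension.

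Norms have been studied as *objectives* in stochastic probing, where feasibility does not depend on the outcomes [4, 8, 11, 14]. In that setting Kesselheim, Molinaro and Singla [11] prove a gap of $O(p)$ for $p$-supermodular norms. A norm in the constraint needs an inequality in the opposite direction, and it must hold without enlarging the capacity. Molinaro [13] studies non-adaptive minimization of an expected $\ell_p$ load.

We use several existing ideas:

- Following a simulated run of the optimal policy is the method of [4, 8], and is related to the decoupling of tangent sequences [7].
- Lemma 2.1 is an inequality of Hoffmann-Jørgensen type (see [7]), and Lemma 3.3 is the blocking argument of James [10].
- Comparison with Poisson moments was used for rounding by Makarychev and Sviridenko [12].
- Section 6 was suggested by Bourgain's superreflexive lattice in which martingale differences are not unconditional [3].

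### 1.2 Our results

The table summarizes our bounds.

| Constraint | Valuation | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | subadditive | $\Omega(D+\sqrt N)$ | $O(\min\{D^3e^D,(N+1)^{4+\log D}\})$ |
| separable | additive | $\Omega(\sqrt N)$ | $O(N)$ |
| $B_p^d$ | additive | $\Omega(G(p,d))$ | $O(G(p,d))$ |

The first row (Section 3) characterizes the convex constraints with bounded gap for subadditive valuations. It gives dimension-free bounds for all norms with a bounded UMD constant, including Schatten $p$-norms on positive semidefinite matrices for fixed $1<p<\infty$.

The second row (Section 4) says that the bounds of [5] hold for every separable constraint, with the width in place of the dimension. This helps to explain the coincidence noticed in [5]. A separable constraint with gap $\Gamma$ must contain set packing on $\Omega(\Gamma)$ elements, so its deterministic problem is at least as hard to approximate as that set packing problem.

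In the third row (Section 5), for $d\ge2$,
$$G(p,d)=\min\Big\{3^{p/3},\ \ 2^{p/2}+d^{1/3},\ \ \sqrt{d+dp/\log d},\ \ d\Big\}.$$
The passage from the knapsack to the box thus has five phases.

| Range of $p$ | Order of $\Gamma(B_p^d)$ |
|---|---|
| $1\le p\le\log_3d$ | $3^{p/3}$ |
| $\log_3d\le p\le\frac23\log d$ | $d^{1/3}$ |
| $\frac23\log d\le p\le\log d$ | $2^{p/2}$ |
| $\log d\le p\le d\log d$ | $\sqrt{dp/\log d}$ |
| $d\log d\le p\le\infty$ | $d$ |

Section 6 shows that without separability, no function of the width bounds the gap, even for unit values.

Our lower bound $\Omega(D)$ uses a non-additive valuation. For additive values and non-separable constraints, bounded drift is sufficient for a bounded gap, but we do not know whether it is necessary.

## 2 Sources of adaptivity

We begin with two tools. The first is an observation about unit values:
$$\text{if every }r\text{ items fit with probability at most }\tfrac12,\text{ then }NONADAPT\le2r.\tag{2.1}$$
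To see this, cut the list into groups of $r$ items. Group $k+1$ is reached only if each earlier group fits by itself, which has probability at most $2^{-k}$.

**Lemma 2.1.** *Let $f$ be monotone and subadditive on a convex cone, with $f(0)=0$. Let $Z=\sum_iZ_i$, where the $Z_i$ are independent vectors in the cone with $f(Z_i)\le a$. Then*
$$\Pr[f(Z)\le a]\cdot\mathbf Ef(Z)\le2a.$$

*Proof.* Scan the vectors in order and form groups, closing a group as soon as the value of $f$ on its sum exceeds $a$. Every group, including the last open one, has value at most $2a$.

When a group starts, the remaining vectors are independent of those already scanned. By monotonicity, the group is never closed with conditional probability at least $q=\Pr[f(Z)\le a]$. If $q>0$, the expected number of groups is thus at most $1/q$. Subadditivity finishes the proof. ∎

The first family of instances adapts the Bernoulli examples of [5].

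**Lemma 2.2.** *Let $k\ge2$ be an integer. If $x_1,\dots,x_m\in C$ have norms above $1/k$ and their sum lies in $K$, then $\Gamma(K)\ge m^{1/k}/(2k)$. In particular, $\Gamma(K)\ge\sqrt N/4$.*

*Proof.* An item of type $j$ has value 1. Its size is $x_j$ with probability $\eta=m^{-1/k}$ and 0 otherwise. An adaptive policy uses each type until its first nonzero size. As the supply of items grows, its expected value tends to $m/\eta$.

Any $r$ items contain at least $(r-(k-1)m)/k$ disjoint groups of $k$ items of a common type. Each group overflows by itself with probability at least $\eta^k=1/m$. Hence
$$NONADAPT\le(k-1)m+\sum_{s\ge1}e^{-s/(km)}\le2km.\qquad∎$$

**Lemma 2.3.** $\Gamma^*(K)\ge D/10$.

*Proof.* Take a sequence as in Definition 1.3. For each $t$ and each atom $u$ of $\mathcal F_{t-1}$, create an item whose size has the law of $X_t$ given $u$. All sizes have norm at most 1. Define
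$$v(F)=\Big\|\sum_{i\in F}\mathbf ES_i\Big\|,$$
which is monotone and subadditive.

An adaptive policy inserts the item of the current atom, then draws the next atom conditionally on the observed size. It reproduces the sequence, never overflows, and earns $\mathbf E\|\sum_t\mathbf E[X_t\mid\mathcal F_{t-1}]\|$.

By Jensen's inequality and Lemma 2.1 with $a=1$, a set with $v(F)\ge4$ fits with probability at most $1/2$. Cut any list into consecutive groups, closing each group when its value reaches 4. Every group has value at most 5, and group $k+1$ is reached with probability at most $2^{-k}$. Thus $NONADAPT\le10$. ∎

The last family is for large $p$. Like the stable set reduction in [5], it mixes large and small entries in one item.

**Lemma 2.4.** *Let $t$ be an integer with $1\le t\le d/8$ and $1+1/t>d^{1/p}$. Then $\Gamma(B_p^d)=\Omega(\sqrt{td})$.*

*Proof.* Put $\ell=d^{-1/p}$, so that $[0,\ell]^d\subseteq B_p^d$. Form $t$ disjoint blocks of $m=8\lfloor d/(8t)\rfloor\ge d/(2t)$ coordinates each.

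An item type consists of a *phase* $b\le t$ and, for every $c\le b$, a subset $T_c$ of block $c$ with $|T_c|\ge3m/4$. The item draws independent uniform positions $j_c\in T_c$. Its size is
$$\ell e_{j_b}+\frac\ell t\sum_{c<b}e_{j_c}.$$
There are $d$ items of each type, all of value 1.

An adaptive policy inserts $m/8$ items of each phase $b=1,\dots,t$ in turn. It takes $T_c$ to be the coordinates of block $c$ whose load is below $\ell$. The total load in a block never exceeds $m\ell/8+(tm/8)(\ell/t)=m\ell/4$, so these sets are large enough. In the current block all loads are 0 or $\ell$, and in earlier blocks they are multiples of $\ell/t$. No load therefore exceeds $\ell$, and $ADAPT\ge tm/8$.

Now fix any $2h$ items, where $h=\lceil40\sqrt m\rceil$. Let $I$ consist of $h$ items of smallest phase, and let $J$ be the rest. For $i\in I$ and $l\in J$, let $E_{il}$ be the event that both draw the same position in the block given by the phase of $i$. This event creates a load of at least $\ell(1+1/t)>1$.

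Two allowed sets share at least $m/2$ positions, so $\Pr[E_{il}]\ge1/(2m)$. Events with disjoint index pairs are independent. Two events sharing one item have joint probability at most $(4/(3m))^2\le2/m^2$, as one sees by conditioning on that item.

The number of events that occur thus has mean $\nu\ge h^2/(2m)$ and variance at most $\nu+4h^3/m^2$. By Chebyshev's inequality, it is zero with probability at most $2m/h^2+16/h\le1/2$. By (2.1), $NONADAPT\le4h$. The ratio is $\Omega(t\sqrt m)=\Omega(\sqrt{td})$. ∎

## 3 Imitating an adaptive policy

Fix a deterministic adaptive policy and run it on *simulated* sizes, independent of the real ones. Let $P$ be the set that it inserts successfully. Mark each step $t$ independently with probability $\delta$, and let $\xi_t$ indicate the mark. The *$\delta$-sample* $R$ consists of the marked items of $P$. It does not depend on the real sizes, so it defines a randomized non-adaptive policy.

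We first show that even a small probability of fitting is enough.

**Lemma 3.1.** *Suppose that, for every instance and policy, the $\delta$-sample fits with probability at least $4\epsilon>0$. Then $\Gamma^*(K)\le10/(\delta\epsilon^3)$.*

*Proof.* Let $\Lambda=NONADAPT$. Every item satisfies $v(\{i\})\Pr[S_i\in K]\le\Lambda$. If $\Lambda=0$ then $ADAPT=0$, so assume $\Lambda>0$.

Call an item *risky* if $\Pr[S_i\in K]<1/2$. A policy attempts at most two risky items in expectation, so they contribute at most $2\Lambda$. Replace $v(F)$ by the value of the non-risky part of $F$. Now all singletons have value at most $2\Lambda$, and the new adaptive optimum $V$ satisfies $ADAPT\le V+2\Lambda$.

It suffices to prove $V<8\Lambda/(\delta\epsilon^3)$. Suppose otherwise, and simulate a policy that attains $V$.

Let $q=\Pr[v(P)>\epsilon V]$. When the value first exceeds $\epsilon V$, it is at most $\epsilon V+2\Lambda\le2\epsilon V$. The items inserted afterwards have conditional expected value at most $V$, since the continuation could also be run from zero load. Hence $V\le2\epsilon V+qV$, and $q\ge1-2\epsilon$.

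Fix $P$ with $v(P)>\epsilon V$. Color its items uniformly with $\lceil1/\delta\rceil$ colors. The values of the color classes sum to at least $v(P)$, and each class is a sample of rate at most $\delta$. Therefore $\mathbf E[v(R)\mid P]\ge\delta\epsilon V/2$. Apply Lemma 2.1 to $f(x)=v(\operatorname{supp}x)$ with $a=2\Lambda/\epsilon$. It gives
$$\Pr[v(R)\le a\mid P]\le\frac{8\Lambda}{\delta\epsilon^2V}\le\epsilon.$$

With probability at least $4\epsilon-2\epsilon-\epsilon=\epsilon$, the sample fits and has value above $a$. Some fixed list then earns at least $\epsilon a=2\Lambda$, a contradiction. ∎

Let $y_t$ be the simulated load just before step $t$, and let $Z_t$ be the real size of the item attempted at that step. Put
$$Y_t=Z_t\,\mathbf 1[y_t+Z_t\in K],$$
with $Y_t=Z_t=0$ after the simulation ends. The event $Y_t\ne Z_t$ has the same probability as a simulated overflow at step $t$, and these probabilities sum to at most 1. Consequently
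$$\Pr[R\text{ does not fit}]\le\delta+\Pr\Big[\Big\|\sum_t\xi_tY_t\Big\|>1\Big].\tag{3.1}$$

The drift concerns sums of means, whereas (3.1) concerns a sum of realized sizes, whose norm can be much larger. The next lemma bridges the two. It reveals a size in advance and then waits, so that the realized size accumulates as a conditional mean.

**Lemma 3.2.** *If $\delta=e^{-s}$ with $s>0$, then $\mathbf E\|\sum_t\xi_tY_t\|\le D/s$.*

*Proof.* Fix an integer $m$ and define $\eta$ by $(1-\eta)^m=\delta$. We generate step $t$ of the simulation in three stages.

1. Draw and reveal a size $Z_t$ for the current item. This determines $Y_t$. Add nothing to the load.
2. Toss up to $m$ coins of success probability $\eta$, one at a time. At the first success, declare $Z_t$ to be the simulated size, add $Y_t$ to the load, set $\xi_t=0$, and end the step.
3. If all coins fail, set $\xi_t=1$. Draw a fresh simulated size and add it to the load if it fits.

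Given the past, $\xi_t$ equals 1 with probability $\delta$. For either value of $\xi_t$, the simulated size has the correct law. When $\xi_t=1$, the vector $Z_t$ is an independent copy of it. Thus the simulated run, the marks, and the vectors $Z_t$ at marked steps have the same joint law as before.

Treat every draw and every toss as a separate time step, padding with zeros. The additions to the load form an adapted sequence in $C$ whose sum lies in $K$. Each toss in step $t$ has conditional mean $\eta Y_t$, and a marked step has $m$ tosses. All other conditional means lie in $C$. By monotonicity of the norm,
$$m\eta\ \mathbf E\Big\|\sum_t\xi_tY_t\Big\|\le D.$$
Finally, $m\eta\to s$ as $m\to\infty$. ∎

**Lemma 3.3.** *For $a>0$ and an integer $k\ge0$, any $(N+1)^k$ vectors in $C$ of norm above $a$ have a sum of norm above $2^ka$.*

*Proof.* The case $k=0$ is trivial, and $k=1$ is the definition of $N$ after scaling by $1/(2a)$. For larger $k$, sum the vectors in groups of $N+1$ and use induction. ∎

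**Theorem 3.1.** *For every constraint $K$,*
$$\max\Big\{\frac D{10},\frac{\sqrt N}4\Big\}\le\Gamma^*(K)\le O\Big(\min\big\{D^3e^D,\ (N+1)^{4+\log D}\big\}\Big).$$
*In particular, $\Gamma^*$ is bounded on a family of constraints if and only if $D$ is.*

*Proof.* The lower bounds are Lemmas 2.2 and 2.3.

For the first upper bound, take $s=D+1$ and $\delta=e^{-s}$. By (3.1), Lemma 3.2 and Markov's inequality, the sample fits with probability at least $1/s-e^{-s}\ge1/(2s)$. Apply Lemma 3.1 with $\epsilon=1/(8s)$.

For the second, first mark at rate $1/e$. By Lemma 3.2, $\|\sum_t\xi_tY_t\|\le8D$ with probability at least $7/8$. Put $k=\lceil\log(8D)\rceil$ and $m=8(N+1)^k$. Color the marked steps uniformly with $m$ colors and keep one random color. This is independent marking at rate $\delta=1/(em)$.

If the total norm is at most $8D$, then by Lemma 3.3 fewer than $m/8$ colors have a sum of norm above 1. By (3.1), the sample fails with probability at most $\delta+1/8+1/8\le1/2$. Apply Lemma 3.1 with $\epsilon=1/8$. ∎

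We close the section with two estimates of the drift.

**Lemma 3.4.** $D(B_\infty^d)\le1+\ln d$.

*Proof.* Let $A=\sum_t\mathbf E[X_t\mid\mathcal F_{t-1}]$, and let $J$ index a largest coordinate of $A$. Put $M_{t,j}=\Pr[J=j\mid\mathcal F_t]$ and $q_j=\Pr[J=j]$. Then
$$\mathbf EA_J=\sum_{t,j}\mathbf E[M_{t-1,j}X_{t,j}]\le\sum_j\mathbf E\max_tM_{t,j}.$$
By Doob's maximal inequality, the $j$-th term on the right is at most $\int_0^1\min\{1,q_j/\lambda\}\,d\lambda=q_j(1+\ln(1/q_j))$. These terms sum to at most $1+\ln d$. ∎

Lemma 2.4 gives $\Gamma(B_\infty^d)=\Omega(d)$, which is $\Omega(e^D)$. The base $e$ in Theorem 3.1 is therefore optimal, even for unit values.

The *UMD constant* of a norm is the least $\beta$ such that
$$\mathbf E\Big\|\sum_t\varepsilon_t\Delta_t\Big\|^2\le\beta^2\,\mathbf E\Big\|\sum_t\Delta_t\Big\|^2$$
for all martingale difference sequences $(\Delta_t)$ and all signs $\varepsilon_t$. The same inequality then holds with the two sums exchanged.

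**Lemma 3.5.** $D\le1+2\beta$.

*Proof.* Split each step of a sequence into $m$ slots, and perform the step in an independent, uniformly random slot. Write $X'_u$ for the refined sequence and $a'_u$ for its conditional means.

If step $t$ is still pending with $r$ slots left, the conditional mean in the current slot is $\mathbf E[X_t\mid\mathcal F_{t-1}]/r$. This happens with probability $r/m$, independently of the original sequence. So the coefficients $1/r$ used in one step have expected sum 1, and their squares have expected sum $\frac1m\sum_{r\le m}\frac1r$, which tends to 0.

By Jensen's inequality, $\mathbf E\|\sum_ua'_u\|$ is at least the corresponding quantity for the original sequence. Take independent random signs $\varepsilon_u$. We always have $\|\sum_u\varepsilon_uX'_u\|\le2$. Also $\mathbf E\|\sum_u\varepsilon_ua'_u\|^2\to0$ as $m\to\infty$, by orthogonality and comparison with a Euclidean norm. The UMD inequality for $\Delta_u=X'_u-a'_u$ now gives $\mathbf E\|\sum_ua'_u\|\le1+\beta(2+o(1))$. ∎

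For fixed $1<p,q<\infty$, the mixed norms $\ell_p(\ell_q)$ and the Schatten $p$-norms have UMD constants bounded independently of the dimension [9, Chapters 4 and 5]. We conclude:

**Corollary 3.1.** *Every constraint satisfies $\Gamma^*(K)=O(\beta^3e^{2\beta})$. For fixed $1<p,q<\infty$, the gap is bounded independently of the dimension for $\ell_p(\ell_q)$ constraints on nonnegative arrays and for Schatten $p$-norm constraints on positive semidefinite matrices.*

## 4 Separable constraints

In this section and the next, values are additive and $K$ is separable. Write $\hat g_j=\min\{g_j,1\}$ and $\bar S_i=S_i\mathbf 1[S_i\in K]$. The algorithm uses three statistics of each item:
$$\mu_i=\mathbf E\bar S_i,\qquad c_i=\mathbf E\min\{g(S_i),1\},\qquad w_i=v_i\Pr[S_i\in K].$$
Consider the convex program
$$\mathcal V=\max\Big\{\sum_iw_ix_i:\ \Big\|\sum_ix_i\mu_i\Big\|\le2,\ \ \sum_ic_ix_i\le2,\ \ 0\le x_i\le1\Big\}.$$

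**Lemma 4.1.** $ADAPT\le\mathcal V$.

*Proof.* Let $x_i$ be the probability that an optimal policy attempts item $i$. That event is independent of $S_i$, so the policy earns at most $\sum_iw_ix_i$.

In every run, all attempted items except possibly the last fit together. Hence their vectors $\bar S_i$ have a sum of norm at most 2. Since $g$ is superadditive, their numbers $\min\{g(S_i),1\}$ also sum to at most 2. Taking expectations shows that $x$ is feasible. ∎

**The algorithm.** Solve the program. Then choose one of the following, each with probability $1/2$:

- a single item of largest $w_i$;
- the items with $x_i>0$, in increasing order of $\theta_i/x_i$, where the $\theta_i$ are independent and uniform in $[0,1]$.

A constant-factor solution of the program is enough. Given the statistics, the algorithm therefore runs in polynomial time whenever the norm can be evaluated in polynomial time.

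For the analysis, fix $0<\delta\le1/8$. The set $R=\{i:\theta_i\le\delta x_i/2\}$ is a prefix of the list. It contains each item $i$ independently with probability $\delta x_i/2$. Put
$$Z_i=\bar S_i\mathbf 1[i\in R],\qquad W=\sum_iZ_i,\qquad\Psi(\delta)=\sum_j\mathbf E\hat g_j(W_j).$$

**Lemma 4.2.** *If $\Psi(\delta)\le1/8$, the algorithm earns $\Omega(\delta\mathcal V)$ in expectation.*

*Proof.* Some item of $R$ has $S_i\notin K$ with probability at most $\sum_i\delta x_ic_i/2\le\delta$. Also, $W\notin K$ implies $\sum_j\hat g_j(W_j)\ge1$. So $R$ fits with probability at least $3/4$.

Let $w=\max_iw_i$. Risky items have $c_i>1/2$, so they contribute at most $4w$ to $\mathcal V$. All other items have $v_i\le2w$. Let $4a$ be the expected total value of the non-risky items in $R$. Then $a\ge\delta(\mathcal V-4w)/8$.

If $a\le2w$, then $w=\Omega(\delta\mathcal V)$. Otherwise, Lemma 2.1 shows that $R$ has value above $a$ with probability at least $1/2$. The list then earns at least $a/4$, and $w+a/4=\Omega(\delta\mathcal V)$. ∎

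To bound $\Psi$, we factor each entry into a weight and a scale. Let $m=\frac12\sum_ix_i\mu_i\in K$. Coordinates with $m_j=0$ have $W_j=0$ and can be ignored. Define
$$\ell_{ij}=\max\{Z_{ij},m_j\},\qquad u_{ij}=Z_{ij}/\ell_{ij}\in[0,1].$$
Then $W_j=\sum_iu_{ij}\ell_{ij}$. Moreover $g_j(\ell_{ij})\le1$ and $\sum_i\mathbf Eu_{ij}\le\delta$.

The last inequality allows us to define a random variable $L_j$, with any missing mass at 0, by
$$\sum_i\mathbf E[u_{ij}\varphi(\ell_{ij})]=\delta\,\mathbf E\varphi(L_j)\quad\text{for all }\varphi\text{ with }\varphi(0)=0.\tag{4.1}$$
Take the $L_j$ independent. Since $u_{ij}g_j(\ell_{ij})\le u_{ij}g_j(m_j)+g_j(Z_{ij})$, we have
$$g_j(L_j)\le1,\qquad\mathbf Eg(L)\le g(m)+\tfrac12\sum_ix_ic_i\le2.\tag{4.2}$$

**Lemma 4.3.** $\displaystyle\mathbf E\hat g_j(W_j)\le2\sum_{k\ge1}(2\delta)^k\,\mathbf E\hat g_j(2^kL_j)$.

*Proof.* Drop the index $j$. Put $U=\sum_iu_i$ and $U_i=U-u_i$. Let $k_i$ be the least integer $k\ge1$ with $2^k\ge\frac43(1+U_i)$. We claim that
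$$\hat g(W)\le4\sum_iu_i\,\hat g(2^{k_i}\ell_i).\tag{4.3}$$

Assume $W>0$, and call $i$ *good* if $\ell_i\ge3W/(4U)$. The other indices contribute at most $3W/4$ to $W$, so $\sum_{i\text{ good}}u_i\ell_i\ge W/4$. A good index has $W\le2^{k_i}\ell_i$, and it satisfies
$$\frac{\ell_i}W\,\hat g(W)\le\hat g(2^{k_i}\ell_i).$$
If $\ell_i\le W$, this follows from monotonicity. If $\ell_i>W$, convexity bounds the left side by $g(\ell_i)=\hat g(\ell_i)$. Multiplying by $u_i$ and summing over good indices proves (4.3).

The event $k_i>k$ means $U_i>3\cdot2^{k-2}-1$. For $k=1$ it has probability at most $2\delta$, by Markov's inequality. For $k\ge2$ it implies $U_i>k$, which has probability at most $(e\delta/k)^k\le(2\delta)^k$ by the Chernoff bound. Hence $\Pr[k_i=k]\le(2\delta)^{k-1}$ for all $k\ge1$.

Since $k_i$ is independent of $(u_i,\ell_i)$, the lemma follows from (4.3) and (4.1). ∎

**Lemma 4.4.** *If $g_j(y_j)\le1$ for all $j$, then for every integer $k\ge1$,*
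$$\sum_j\hat g_j(2^ky_j)\le2(N+1)^k(1+2g(y)).$$

*Proof.* First let $y\in K$. Scan the coordinates and form groups, closing a group when its sum of $\hat g_j(2^ky_j)$ exceeds 1. Every group has sum at most 2. The restriction of $y$ to a closed group has norm above $2^{-k}$. By Lemma 3.3, fewer than $(N+1)^k$ groups are closed. The total is thus at most $2(N+1)^k$.

In general, start from singletons and merge classes of coordinates as long as the restriction of $y$ to each class stays in $K$. At the end, at most one class has $g$-value at most $1/2$. So there are at most $1+2g(y)$ classes, and the first case applies to each. ∎

Lemmas 4.3 and 4.4, together with (4.2), give
$$\Psi(\delta)\le20\sum_{k\ge1}\big(2\delta(N+1)\big)^k.$$
This is below $1/8$ for $\delta=1/(400(N+1))$. With Lemmas 2.2, 4.1 and 4.2, we obtain the following.

**Theorem 4.1.** *For additive values and any separable constraint, the algorithm earns $\Omega(ADAPT/N)$ in expectation. Consequently*
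$$\sqrt N/4\le\Gamma(K)\le O(N).$$

The algorithm does not need to know $N$, because one list serves all values of $\delta$.

## 5 The $\ell_p$ constraints

For $\ell_p$ balls, the same algorithm matches the adaptivity gap up to a constant.

**Theorem 5.1.** *For all $d\ge2$ and $1\le p\le\infty$, we have $\Gamma(B_p^d)=\Theta(G(p,d))$. With additive values, the algorithm of Section 4 earns $\Omega(ADAPT/G(p,d))$ in expectation.*

*Proof of the lower bound.* Suppose first that $p\le2\log d$. For $k\in\{2,3\}$, let $m=\min\{d,\lceil k^p\rceil-1\}$ and $x_j=m^{-1/p}e_j$. Lemma 2.2 gives $\Gamma=\Omega(\min\{d,k^p\}^{1/k})$. This is

- $\Omega(3^{p/3})$ if $d\ge3^p$;
- $\Omega(2^{p/2}+d^{1/3})$ if $2^p\le d<3^p$;
- $\Omega(\sqrt d)$ if $d<2^p$.

Since $G\le\sqrt{3d}$ in this range, each bound is $\Omega(G)$.

Now let $p>2\log d$. We may assume $d\ge8$, because $G\le d$. Put $t=\lfloor\min\{p/(2\log d),\,d/8\}\rfloor$. Then $1+1/t\ge2^{1/t}>d^{1/p}$, and Lemma 2.4 gives $\Gamma=\Omega(\sqrt{td})=\Omega(G)$.

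*Proof of the upper bound.* The box has width $d$, so Theorem 4.1 covers $p=\infty$. For finite $p$, take $g_j(y)=y^p$ and put $\sigma_j=(\mathbf EL_j^p)^{1/p}$. By (4.1) and (4.2),
$$\sigma_j\le1,\qquad\sum_j\sigma_j^p\le2,\qquad\sum_i\mathbf EZ_{ij}^r\le\delta\sigma_j^r\quad(1\le r\le p).\tag{5.1}$$
We bound $\Psi(\delta)=\sum_j\mathbf E\min\{W_j^p,1\}$ in four ways, one for each term of $G$. Within a coordinate we drop the index $j$.

(a) By Hölder's inequality,
$$W^p\le U^{p-1}\sum_iu_i\ell_i^p\le\sum_iu_i\ell_i^p(1+U_i)^p.$$
A $[0,1]$ variable is dominated in the convex order by the Bernoulli variable of the same mean, and hence by the Poisson variable of that mean. So $\mathbf E(1+U_i)^p\le\mathbf E(1+\Pi)^p$, where $\Pi$ is Poisson with mean $\delta$.

Every positive integer satisfies $k\le3^{k/3}$. With $\lambda=3^{p/3}\delta$, we get
$$\Psi(\delta)\le2\delta\,\mathbf E(1+\Pi)^p\le2\sum_{k\ge1}\frac{\delta^kk^p}{(k-1)!}\le2\lambda e^\lambda.$$

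(b) Let $p\ge3$ and suppose $\kappa=2^{p/2}\delta\le1$. Let $x\ge y$ be the two largest of the $Z_i$, padding with zeros if needed, and let $z=W-x-y$. By convexity, $(x+y)^r\le x^r+2^rx^{r-1}y$ for $r\ge1$.

If $z\le(x+y)/3$, the mean value theorem gives
$$W^p\le x^p+2^px^{p-1}y+p(4/3)^{p-1}\big(x^{p-1}+2^{p-1}x^{p-2}y\big)z.$$
Bound each monomial by the corresponding sum over distinct indices. By independence and (5.1), the right side has expectation at most
$$\big(\delta+2^p\delta^2+p(4/3)^{p-1}\delta^2+p(8/3)^{p-1}\delta^3\big)\sigma^p=O(\kappa\sigma^p).$$
Here we used $8/3<2^{3/2}$.

If $z>(x+y)/3$, then $z>W/4$. The sum of $Z_iZ_lZ_h$ over ordered distinct triples is then at least $Wz^2\ge W^3/16$. That sum has expectation at most $\delta^3$, and $\min\{W^p,1\}\le W^3$. Summing both cases over the coordinates,
$$\Psi(\delta)\le O(2^{p/2}\delta)+16\delta^3d.$$

(c) Let $p\ge3$ and $\tau=\min\{1,\ln d/(2p)\}$, so that $(1+\tau)^p\le\sqrt d$. If $W\le(1+\tau)x$, then $W^p\le\sqrt d\sum_iZ_i^p$. Otherwise $\sum_{i\ne l}Z_iZ_l\ge W(W-x)\ge\tau W^2/2$, and we use $\min\{W^p,1\}\le W^2$. Hence
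$$\Psi(\delta)\le2\delta\sqrt d+2\delta^2d/\tau.$$

(d) Since $\min\{W^p,1\}\le W$, we have $\Psi(\delta)\le\delta d$.

Take $\delta=c/G(p,d)$ for a small universal constant $c$. If $p<3$, then (a) gives $\Psi(\delta)\le1/8$. If $p\ge3$, the estimate belonging to the smallest term of $G$ does so. Lemmas 4.1 and 4.2 complete the proof. ∎

Both ends of Theorem 4.1 therefore occur. For $p=\infty$ the width is $d$ and the gap is $\Theta(d)$. For $p=\log d$ the width is $d-1$ and the gap is $\Theta(\sqrt d)$.

## 6 Limitations of the width

For separable constraints, a large gap always comes with a large embedded set packing problem. General convex constraints have a second mechanism.

**Theorem 6.1.** *For every integer $k\ge3$, there is a constraint $K\subseteq\mathbb R_+^d$ with $d\le5k^6$ and $N(K)\le3$, and an instance with unit values for which $ADAPT\ge\frac k{32}\,NONADAPT$.*

*Proof.* Take a complete binary tree of depth $n=k^2$, and put $s=5kn$. Give each edge an independent uniform word in $[k]^s$. By the Chernoff bound, two words agree in more than $2s/k$ places with probability at most $e^{-5n/3}<4^{-n}$. There are fewer than $4^n$ pairs of edges on a common level. Fix words for which every such pair agrees in at most $2s/k$ places.

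Give each level its own block of coordinates $[s]\times[k]$. Let $B_e$ be the graph of the word of $e$, placed in the block of its level, and put $x_e=\mathbf 1_{B_e}/s$. Delete the unused coordinates. At most $nsk=5k^6$ remain.

An *antichain* is a set of edges no two of which lie on one root-leaf path. Let $\mathcal A$ be the convex hull of the vectors $\sum_{e\in Q}\mathbf 1_{B_e}$ over antichains $Q$ with $|Q|\le4k$. Define a monotone norm by
$$\|x\|=\frac1{3k}\max_{a\in\mathcal A}\sum_j|x_j|\sqrt{a_j}.$$

*The width is at most 3.* Given four nonnegative vectors, average their four maximizers $a$. The average lies in $\mathcal A$, and its square root is at least half that of each maximizer. So the norm of the sum is at least half the sum of the norms. Four vectors of norm above $1/2$ therefore cannot fit.

*Every path fits.* Let $e_1,\dots,e_n$ be a root-leaf path. Any $a\in\mathcal A$ equals $\sum_e\omega_e\mathbf 1_{B_e}$, where $\omega\ge0$, $\sum_e\omega_e\le4k$ and $\sum_t\omega_{e_t}\le1$. Let $\omega(t)$ be the total weight on level $t$. The average of $a$ over $B_{e_t}$ is at most $\omega_{e_t}+2\omega(t)/k$. By concavity and the Cauchy–Schwarz inequality,
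$$\sum_t\sum_jx_{e_t,j}\sqrt{a_j}\le\sum_t\sqrt{\omega_{e_t}+2\omega(t)/k}\le\sqrt{9n}=3k.$$
Thus $\sum_tx_{e_t}\in K$.

*Large antichains overflow.* If $Q$ is an antichain of $3k+1$ edges, the choice $a=\sum_{e\in Q}\mathbf 1_{B_e}$ shows that $\|\sum_{e\in Q}x_e\|>1$.

*The instance.* Each internal node is an item of value 1. Its size is $x_e$ for a uniformly random child edge $e$. The size identifies the edge, so an adaptive policy can follow the observed edges from the root. Hence $ADAPT\ge k^2$.

Let $F$ be any set of $r=16k$ items. Call a child edge of a node in $F$ *free* if no node of $F$ lies below it. The free edges form an antichain. Map each non-free child edge to a topmost node of $F$ below it. This map is injective, because the edge leaves that node's nearest proper ancestor in $F$. So at least $r$ of the $2r$ child edges are free.

The number of realized free edges is a sum of $r$ independent indicators. Its mean is at least $8k$ and its variance is at most $4k$. By Chebyshev's inequality, it exceeds $3k$ with probability at least $1/2$, and then $F$ overflows. By (2.1), $NONADAPT\le32k$. ∎

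For these constraints, Theorem 3.1 gives $\Omega(D)\le\Gamma^*\le O(D^2)$, with $D$ unbounded. The gap is thus polynomial in the drift for some constraints and exponential in it for others, such as boxes.
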